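# The Exact Number of Limits Needed for Hierarchical Equilibrium Problems on Bounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ equilibrium problems, each posed on the solution set of the preceding one, starting from a bounded closed convex set of dimension $d\in\{2,3,\dots,\infty\}$ in a separable Hilbert space. The bifunctions are pseudomonotone, convex in the second variable and continuous in a norm sense. Algorithms learn about them through exact evaluations and may do any computation in between. We prove that the least number of successive limits needed to solve every such problem is $\min\{m,d-1\}$. Neither randomization nor weak convergence lowers this number. In particular, no algorithm converges to a minimizer of a given coordinate over the fixed point set of every nonexpansive self-mapping of the cube in $\mathbb R^3$, although a convergent algorithm exists in the plane. We also give a class of uniquely solvable linear split problems that has a weakly convergent algorithm but no strongly convergent deterministic one.

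**Keywords:** hierarchical equilibrium problem; split feasibility problem; strict pseudo-contraction; weak and strong convergence; solvability complexity index.

**2020 Mathematics Subject Classification:** 47H09; 47J25; 65K15; 54H05.

## 1 Introduction

In what follows, $\mathcal H$ is a separable real Hilbert space, $C\subset\mathcal H$ is a bounded closed convex set, and $d\in\{2,3,\dots,\infty\}$ is the dimension of its affine hull. For $K\subset C$ and $f:C\times C\to\mathbb R$ we write
$$\mathrm{EP}(K,f)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $A$ is a bounded linear operator and $Q$ is closed and convex. In 2016, Dinh *et al.* [2] combined it with equilibrium and fixed point problems. In 2017, Rattanaseeha, Wangkeeree and Wangkeeree [3] considered the constraint set
$$K=\Big\{x\in\bigcap_i\mathrm{Fix}(S_i):\ Ax\in \mathrm{EP}(Q,g_1+g_2)\cap\bigcap_j\mathrm{Fix}(T_j)\Big\},\tag{1.1}$$
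where $S_i$ and $T_j$ are finitely many strict pseudo-contractions and $g_1,g_2$ are monotone bifunctions. For pseudomonotone $f$, they proposed two linesearch algorithms, one for weak and one for strong convergence to a point of $\Omega=K\cap\mathrm{EP}(C,f)$.

Like much of the literature, these papers assume $\Omega\neq\emptyset$. Thus some equilibrium of $f$ on the whole of $C$ must already satisfy all the constraints. When the constraints are binding, one needs instead a point of $\mathrm{EP}(K,f)$. More generally, conflicting requirements can be ranked, which gives the *hierarchical equilibrium problem*:
$$\text{find }x\in K_m,\quad\text{where }K_0=C,\quad K_j=\mathrm{EP}(K_{j-1},f_j),\quad j=1,\dots,m.\tag{1.2}$$
The case $m=2$ includes hierarchical fixed point problems and simple bilevel convex programs.

Yamada [4] solved variational inequalities over fixed point sets when the upper level is Lipschitz and strongly monotone. Without strong monotonicity, Moudafi and Maingé [5] obtained a solution as an *iterated* limit of a two-parameter net. Convergence of a single sequence or trajectory has been proved under further hypotheses, such as a decay rate for the increments [6], an error bound [7], or a condition linking the parameters to the growth of the lower level [8]. For convex minimization in finite dimensions, Cabot [9] and Solodov [10] showed that the distance to a bounded solution set can be driven to zero, which does not imply that the iterates converge.

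On the negative side, Zhang *et al.* [11] showed that no fixed number of steps of a zero-respecting first-order method approximates the optimal value of every simple bilevel program. Bolte and Pauwels [12] constructed counterexamples for several particular methods of convex optimization. Neither result excludes a convergent algorithm.

In this paper we decide whether (1.2) has a convergent algorithm, and more generally how many successive limits it requires. The bifunctions satisfy Assumption I below, and the algorithms are those of Definition 2.2, which use exact evaluations and unrestricted computation.

- Exactly $\min\{m,d-1\}$ limits are needed (Corollary 3.9). In this model, the double limit in [5] therefore cannot be replaced by a single one when $d\ge3$.
- With fewer limits, every randomized method has arbitrarily small probability of success on some problem, even for weak convergence. The first level of that problem is a fixed point problem for one firmly nonexpansive mapping, and the other levels are linear (Theorem 3.8).
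- For common fixed point problems, the hybrid technique turns weak convergence into strong convergence [13]. No deterministic technique does this for two-level problems, even linear ones with a unique solution (Theorem 3.11).

The upper bounds establish the number of limits only. We make no claim that those algorithms are efficient.

Counting limits is the idea behind the solvability complexity index of Hansen [14] and Ben-Artzi *et al.* [15]. Colbrook and Hansen [16] used Baire classes to bound this index from below. Neumann [17] showed that fixed point sets of nonexpansive mappings can encode convex sets given by outer approximations. We also use the resisting oracle idea of Nemirovsky and Yudin [18, 19], and Lemma 3.6 is in the spirit of the probabilistic lower bound for the intermediate value theorem in [20]. The two main new steps are Lemma 3.5, by which one linear level can cost one limit, and Theorem 3.4, which shows that this happens only when the dimension drops.

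## 2 Preliminaries

We denote by $P_K$ the metric projection onto $K$ and by $\operatorname{ri}K$ the relative interior of $K$, and we put $[t]_+=\max\{t,0\}$.

**Assumption I:** The bifunction $f:C\times C\to\mathbb R$ satisfies:

(A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A2) $f(x,\cdot)$ is convex and continuous;

(A3) if $x^k\to x$ in norm, then $f(x^k,\cdot)\to f(x,\cdot)$ uniformly on $C$.

Since $C$ is weakly sequentially compact, (A3) follows from the joint weak continuity assumed in [2, 3]. Assumption I also holds for $f(x,y)=\langle Fx,y-x\rangle$ when $F$ is continuous and monotone. Conditions (A2) and (A3) imply joint norm continuity.

**Lemma 2.1.** (cf. [21]) *Let $f$ satisfy Assumption I and let $K\subset C$ be nonempty, closed and convex. Then*
$$\mathrm{EP}(K,f)=\{x\in K: f(y,x)\le0\ \ \forall y\in K\},$$
*and this set is nonempty, closed and convex.*

*Proof.* One inclusion is (A1). Let $x$ belong to the right side, let $y\in K$, and put $y_t=x+t(y-x)$ for $0<t<1$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, and letting $t\to0$ gives $f(x,y)\ge0$.

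The sets $\{x\in K:f(y,x)\le0\}$ are convex and weakly compact. If $x$ is a convex combination of $y_1,\dots,y_s\in K$, then $f(x,y_i)\ge0$ for some $i$, so $f(y_i,x)\le0$. By the Fan–KKM lemma these sets have a common point. ∎

A *problem* is a tuple $\mathbf f=(f_1,\dots,f_m)$ of bifunctions satisfying Assumption I. By Lemma 2.1, $K_m\ne\emptyset$ for every problem.

The set (1.1) can serve as $K_1$. Let $U_0$ be the resolvent of $g_1+g_2$, assumed to be nonexpansive with fixed point set $\mathrm{EP}(Q,g_1+g_2)$. For $j\ge1$, let $U_j=(L_j'I+(1-L_j')T_j)P_Q$, where $L'_j$ is the constant of $T_j$. These mappings are nonexpansive, and
$$F=\sum_i(I-S_i)+\sum_{j\ge0}A^*(I-U_j)A$$
is continuous, monotone and zero on $K$. For $z\in K$, the number $\langle Fx,x-z\rangle$ dominates a positive multiple of $\sum_i\|x-S_ix\|^2+\sum_j\|(I-U_j)Ax\|^2$. Hence, if $K\neq\emptyset$, then $K=\mathrm{EP}(C,f_1)$ for $f_1(x,y)=\langle Fx,y-x\rangle$.

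**Definition 2.2.** The set $C$ and the number $m$ are known. A *call* at $x\in C$ returns the functions $f_1(x,\cdot),\dots,f_m(x,\cdot)$. A *procedure* makes finitely many calls on each problem and then returns a point of $\mathcal H$. Its next call, its decision to stop and its output are arbitrary functions of the answers received so far.

A *tower of height* $h\ge1$ is a family of procedures $\Gamma_{k_1,\dots,k_h}$ with $k_i\in\mathbb N$. It *solves* a problem weakly (strongly) if all the limits in
$$\lim_{k_1\to\infty}\cdots\lim_{k_h\to\infty}\Gamma_{k_1,\dots,k_h}$$
exist weakly (in norm) and the result lies in $K_m$. An *algorithm* is a tower of height one.

A *randomized tower* is a tower depending on a point $w$ of a probability space, such that on each problem the points called and the outputs are random variables.

Thus an algorithm may use linesearches, inner loops, hybrid projections and unlimited memory.

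In a metrizable space, $\Sigma_1$ is the class of open sets, $\Pi_k$ consists of the complements of $\Sigma_k$ sets, and $\Sigma_{k+1}$ consists of the countable unions of $\Pi_k$ sets. Each $\Sigma_k$ is closed under finite intersections and countable unions, and $\Sigma_k\cup\Pi_k\subset\Sigma_{k+1}\cap\Pi_{k+1}$. A map is *$\Sigma_k$-measurable* if preimages of open sets are $\Sigma_k$. Let $X=\{0,1\}^{\mathbb N}$ be the Cantor space.

**Lemma 2.3.** [22, Theorems 22.3, 22.16, 24.3, 24.10, 24.14] *Let $Y$ be a separable metrizable space.*

(a) *For each $k\ge1$ there is a $\Sigma_k$ set $\mathcal V\subset X\times X$ such that every $\Sigma_k$ subset of $X$ equals $\{\theta:(a,\theta)\in\mathcal V\}$ for some $a\in X$.*

(b) *If $k\ge2$ and $E_1,\dots,E_s\subset Y$ are $\Sigma_k$, there are disjoint $\Sigma_k$ sets $E_i^*\subset E_i$ with the same union.*

(c) *For $h\ge1$, a map $Y\to\mathbb R^r$ is $\Sigma_{h+1}$-measurable if and only if it is an $h$-fold iterated pointwise limit of continuous maps.*

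(d) *A pointwise limit of a sequence of continuous real functions on $X$ has a point of continuity.*

## 3 Main Results

### 3.1 A Strong Convergence Method with $m$ Limits

**Algorithm I: Initialization.** Choose a dense sequence $(q_i)$ in $C$ and put $R^0(u)=P_Cu$ for $u\in\mathcal H$.

For $j=1,\dots,m$, $k\in\mathbb N$ and $\kappa\in\mathbb N^{j-1}$, define $R^j_{k,\kappa}(u)$ as follows.

**Step I:** Compute $y_i=R^{j-1}_\kappa(q_i)$ for $i=1,\dots,k$.

**Step II:** Make calls at $y_1,\dots,y_k$ and set
$$R^j_{k,\kappa}(u)=\operatorname*{argmin}_{x\in C}\Big\{\|x-u\|^2+k\sum_{i\le k}\big([f_j(y_i,x)]_++[\langle q_i-y_i,x-y_i\rangle]_+\big)\Big\}.\tag{3.1}$$

**Theorem 3.1.** *For every problem and every $u\in\mathcal H$, the $m$ iterated limits of $R^m_{k_1,\dots,k_m}(u)$ exist in norm, and the result is $P_{K_m}u$.*

*Proof.* We prove the assertion for $R^j$ and $K_j$ by induction, the case $j=0$ being trivial. If two objectives of the form (3.1) differ by at most $\delta$ on $C$, strong convexity shows that their minimizers are at distance at most $\sqrt\delta$. By (A3), the minimizer is therefore continuous in $(y_1,\dots,y_k)$. Hence the $j-1$ inner limits exist and give the minimizer $x^k$ of (3.1) with $y_i=P_{K_{j-1}}q_i$.

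For these $y_i$, a point $x\in C$ lies in $K_{j-1}$ if and only if $\langle q_i-y_i,x-y_i\rangle\le0$ for all $i$. For the "if" part, let $q_i\to x$. The $y_i$ are dense in $K_{j-1}$, so Lemma 2.1 shows that all the penalty terms vanish at $x$ if and only if $x\in K_j$.

Compare $x^k$ with $x^*=P_{K_j}u$ in (3.1). We get $\|x^k-u\|\le\|x^*-u\|$, and each fixed penalty term tends to zero at $x^k$. By weak lower semicontinuity, every weak cluster point of $(x^k)$ lies in $K_j$ and is no farther from $u$ than $x^*$. Thus $x^k\rightharpoonup x^*$, and the norm inequality gives $x^k\to x^*$. ∎

### 3.2 A Method with $d-1$ Limits

In this subsection $2\le d<\infty$, and we identify the affine hull of $C$ with $\mathbb R^d$. Let $\mathcal K$ be the compact space of nonempty closed convex subsets of $C$, with the Hausdorff metric $d_H$. The set $\mathcal K_r=\{L\in\mathcal K:\dim L\ge r\}$ is open.

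Let $G$ range over the faces of $C$ of dimension $d$ or $d-1$. There are at most countably many, because the relative interiors of the $(d-1)$-dimensional faces are disjoint open subsets of the boundary. Put
$$\mathcal K^G=\{L\in\mathcal K: L\subset G,\ L\cap\operatorname{ri}G\ne\emptyset\}.$$
This set is open in the compact set $\{L:L\subset G\}$, so it is $\sigma$-compact. The sets $\mathcal K^G$ cover $\mathcal K_{d-1}$. Choose a countable set $D\subset C$ such that $D\cap G$ is dense in every $G$.

For $q\in D$ and $l\le m$ consider the following tests, each of which is decided by one call:

(T1) Is $\|f_l(q,\cdot)-\varphi\|_\infty<\rho$? Here $\rho$ is rational and $\varphi$ ranges over a countable dense subset of the space $\mathcal C(C)$ of continuous functions.

(T2) Is $f_l(q,\cdot)\ge0$ on $C$?

The answers to these countably many tests determine $\mathbf f$. They identify the set $\mathcal P$ of problems with a subset of $X$, and we give $\mathcal P$ the induced topology. For $q\in D$, the map $\mathbf f\mapsto f_l(q,\cdot)\in\mathcal C(C)$ is continuous. Hence, under the inclusion $\xi:\mathcal P\to\mathcal C(C\times C)^m$, closed balls of the supremum norm have closed preimages. It follows that $\xi$ is $\Sigma_2$-measurable.

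**Lemma 3.2.** *Let $0\le i\le j\le m$, and let $L\in\mathcal K$ satisfy $\dim L\ge\dim K_i$. Then $L\subset K_j$ if and only if*
$$L\subset K_i\quad\text{and}\quad L=\mathrm{EP}(L,f_l)\ \text{ for }l=1,\dots,j.\tag{3.2}$$
*In that case $f_l(x,\cdot)\ge0$ on $K_i$ for all $x\in L$ and $l\le j$.*

*Proof.* Necessity follows from (1.2). Assume (3.2). Then $L$ and $K_i$ have the same affine hull. Each $x\in\operatorname{ri}L$ is therefore a local minimizer, with value zero, of the convex function $f_l(x,\cdot)$ on $K_i$. So $f_l(x,\cdot)\ge0$ on $K_i$, and this extends to all $x\in L$ by continuity. Induction gives $L\subset K_l$ for $l=i,\dots,j$. ∎

**Lemma 3.3.** (a) *The set $\{(f,M,x):x\in\mathrm{EP}(M,f)\}$ is closed in $\mathcal C(C\times C)\times\mathcal K\times C$.*

(b) *For each $G$ and $l$, the set $\{(\mathbf f,M,x):x\in\mathrm{EP}(M,f_l)\}$ is closed in $\mathcal P\times\mathcal K^G\times C$.*

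*Proof.* The condition $x\in M$ is closed. If $M^t\to M$, every point of $M$ is a limit of points of $M^t$, and (a) follows.

For (b), let $x\in M\setminus\mathrm{EP}(M,f_l)$. By Lemma 2.1, $f_l(y,x)>0$ for some $y\in M$. Since $M\cap\operatorname{ri}G$ is dense in $M$, we may take $y\in\operatorname{ri}G$. Choose a simplex which is a neighborhood of $y$ in $G$ and whose vertices $q\in D\cap G$ satisfy $f_l(q,x)>0$.

If $(\mathbf f',M',x')$ is close to $(\mathbf f,M,x)$, then $M'$ meets this simplex and $f'_l(q,x')>0$ at its vertices. By (A1) and (A2), $f'_l(x',\cdot)<0$ on the simplex. Hence $x'\notin\mathrm{EP}(M',f'_l)$. ∎

Both parts remain true with $x\in\mathrm{EP}$ replaced by $L\subset\mathrm{EP}$, where $L$ varies in $\mathcal K$.

**Theorem 3.4.** *Let $2\le d<\infty$, $m\ge1$ and $u\in\mathcal H$. There is a tower of height $d-1$ whose iterated limit is $P_{K_m}u$ for every problem.*

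*Proof.* We first prove the following statement for $r=d,d-1,\dots,1$:

$(*_r)$ If $0\le j\le m$ and $\mathcal U\subset\mathcal K_r$ is open, then $\{\mathbf f:K_j(\mathbf f)\in\mathcal U\}$ is $\Sigma_{d-r+1}$.

**Step 1: the case $r=d$.** Let $\dim K_j(\mathbf f)=d$ and $\mathbf f^t\to\mathbf f$, and let $L$ be a cluster point of $K_j(\mathbf f^t)$. By Lemma 3.2 with $i=0$, each $q\in D\cap K_j(\mathbf f)$ passes (T2) for all $l\le j$. It passes the same tests for $\mathbf f^t$ when $t$ is large, and then $q\in K_j(\mathbf f^t)$. Hence $L\supset K_j(\mathbf f)$ and $\dim L=d$.

Lemma 3.3(b) with $G=C$ gives $L=\mathrm{EP}(L,f_l)$ for $l\le j$, so $L\subset K_j(\mathbf f)$ by Lemma 3.2. Thus $K_j$ is continuous at $\mathbf f$, which proves $(*_d)$.

**Step 2: from $r+1$ to $r$.** Put $k=d-r$. By $(*_{r+1})$, the set $Z_i=\{\mathbf f:\dim K_i>r\}$ is $\Sigma_k$, and $K_i$ is $\Sigma_k$-measurable on it. The space $\mathcal P=Z_0$ is the union of $Z_j$ and the $\Sigma_{k+1}$ sets $Y_i=Z_{i-1}\setminus Z_i$ for $1\le i\le j$. It suffices to show that $\{\mathbf f\in Y_i:K_j\in\mathcal U\}$ is $\Sigma_{k+1}$ in $Y_i$.

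For compact $\mathcal F\subset\mathcal K_r$, let $E(\mathcal F)$ be the set of $\mathbf f\in Y_i$ for which $K_j$ contains a member of $\mathcal F$. By Lemma 3.2, this means that
$$\exists L\in\mathcal F:\quad L\subset\mathrm{EP}(K_{i-1},f_i)\ \text{ and }\ L\subset\mathrm{EP}(L,f_l)\text{ for all }l\le j.\tag{3.3}$$
We claim that $E(\mathcal F)$ is both $\Sigma_{k+1}$ and $\Pi_{k+1}$ in $Y_i$. By Lemma 3.3(a) and compactness of $\mathcal F$, (3.3) is a closed condition on $(\xi(\mathbf f),K_{i-1}(\mathbf f))$. So $E(\mathcal F)$ is $\Pi_{\max\{k,2\}}$, which proves the claim for $k\ge2$.

If $k=1$, then $K_{i-1}$ is continuous on $Y_i$ with values in $\mathcal K^C$. Write $\mathcal F$ as a countable union of compact sets $\mathcal F_s$, each contained in some $\mathcal K^G$. By Lemma 3.3(b), each $E(\mathcal F_s)$ is closed in $Y_i$. Thus $E(\mathcal F)$ is also $\Sigma_2$, and the claim follows.

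Now take $L_0$ and $\rho>0$ such that the closed ball of radius $2\rho$ about $L_0$ lies in $\mathcal U$. Let $\mathcal F$ be the closed ball of radius $\rho$ about $L_0$. Let $\mathcal F'$ consist of those $L\in\mathcal K$ that contain both a member of $\mathcal F$ and a point at distance at least $2\rho$ from $L_0$. Both families are compact subsets of $\mathcal K_r$, and within $Y_i$,
$$\{d_H(K_j,L_0)\le\rho\}\subset E(\mathcal F)\setminus E(\mathcal F')\subset\{d_H(K_j,L_0)\le2\rho\}.$$
Countably many such balls $\mathcal F$ cover $\mathcal U$. This proves $(*_r)$.

**Step 3: singletons.** Let $B\subset\mathbb R^d$ be an open ball. Then $K_m\subset B$ if and only if, for some $1\le j\le m$,
$$\dim K_{j-1}\ge1\quad\text{and}\quad\mathrm{EP}(K_{j-1},f_j)\subset B.$$
Indeed, the largest $j\le m$ with $\dim K_{j-1}\ge1$ satisfies $K_j=K_m$. By Lemma 3.3(a) and compactness of $C$, the second condition is open in $(\xi(\mathbf f),K_{j-1})$. Since $d\ge2$, statement $(*_1)$ shows that $\{\mathbf f:K_m\subset B\}$ is $\Sigma_d$.

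Every open subset of $\mathcal K$ is the union of an open subset of $\mathcal K_1$ and countably many sets $\{L:L\subset B\}$. Hence $\mathbf f\mapsto K_m$ is $\Sigma_d$-measurable. So is $\mathbf f\mapsto P_{K_m}u$, because $L\mapsto P_Lu$ is continuous.

**Step 4: the tower.** By Lemma 2.3(c), $P_{K_m}u$ is an iterated limit of continuous maps $\gamma_{k_1,\dots,k_{d-1}}$ on $\mathcal P$. Let $\Gamma_{k_1,\dots,k_{d-1}}$ perform the tests in a fixed order. It stops when the values of $\gamma_{k_1,\dots,k_{d-1}}$ on the problems consistent with the answers form a set of diameter at most $1/k_{d-1}$, and it returns one of these values. By continuity it stops after finitely many tests. These procedures have the required iterated limit. ∎

### 3.3 Failure of Weak Convergence with Fewer Limits

Let $\theta\mapsto L(\theta)$ assign a nonempty subset of $[0,1]^r$ to each $\theta\in X$. We say that $L$ has *type $k$* if there are countably many affine functions $\ell_s$ and $\Sigma_k$ sets $A_s\subset X$ such that
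$$L(\theta)=\{x\in[0,1]^r:\ \ell_s(x)\le0\text{ whenever }\theta\in A_s\}.\tag{3.4}$$

The next lemma lowers the type at the cost of one dimension and one linear level. The idea is that a slight tilt of the floor of a convex body constrains its lowest face, while raising the floor cancels that constraint. Both operations only shrink the body.

**Lemma 3.5.** *Let $L$ have type $k+1$ in $[0,1]^r$, where $k\ge1$. There are a map $L'$ of type $k$ in $[0,1]^{r+1}$ and numbers $b(\theta)$ such that the last coordinate attains its minimum over $L'(\theta)$ exactly on $L(\theta)\times\{b(\theta)\}$.*

*Proof.* Decompose each $A_s$ into countably many $\Pi_k$ sets and renumber. We may then assume in (3.4) that $s\in\mathbb N$, that every $A_s$ is $\Pi_k$, that every pair $(\ell_s,A_s)$ occurs infinitely often, and that $\ell_s\le1$ on the cube. Put $\varepsilon_s=2^{-s^2}$, $N(\theta)=\{s:\theta\notin A_s\}$ and
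$$b(\theta)=\sum_{i\in N(\theta)}\varepsilon_i<1,\qquad b_s(\theta)=\sum_{i\in N(\theta),\,i<s}\varepsilon_i.$$
Define
$$L'(\theta)=\{(x,t)\in[0,1]^{r+1}:\ t\ge b(\theta),\ \ t\ge b_s(\theta)+\varepsilon_s\ell_s(x)\ \ \forall s\}.$$
Equivalently, for each $s$ and each $F\subset\{1,\dots,s-1\}$ we impose the inequalities
$$t\ge\sum_{i\in F}\varepsilon_i,\qquad t\ge\sum_{i\in F}\varepsilon_i+\varepsilon_s\ell_s(x)$$
whenever $F\subset N(\theta)$. This is a $\Sigma_k$ condition on $\theta$.

We have $(x,b)\in L'(\theta)$ if and only if $\ell_s(x)\le(b-b_s)/\varepsilon_s$ for all $s$. If $s\in N(\theta)$, the right side is at least $1$, so the inequality holds. If $s\notin N(\theta)$, the right side lies in $[0,\delta_s]$, where $\delta_s=\sum_{i>s}\varepsilon_i/\varepsilon_s\to0$. Since every pair occurs infinitely often, these inequalities hold exactly when $x\in L(\theta)$. As $L(\theta)\ne\emptyset$, the minimum of $t$ is $b(\theta)$. ∎

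**Lemma 3.6.** *Let $h\ge1$ and $\varepsilon>0$. There is a map $I$ of type $h+1$ in $[0,1]$ with the following property. Let $\gamma_\kappa(w,\theta)$, $\kappa\in\mathbb N^h$, be real functions which are random variables in $w$ and continuous in $\theta$. Then for some $\theta^*\in X$, the probability that the iterated limit of $\gamma_\kappa(w,\theta^*)$ exists and lies in $I(\theta^*)$ is less than $\varepsilon$.*

*Proof.* Put $n=h+1$ and fix an integer $R>2/\varepsilon$.

**Step 1: definition of $I$.** Let $J_\emptyset=[0,1]$. For a binary word $v$ of length $|v|<R$, let $J_{v0}$ and $J_{v1}$ be the closed left and right thirds of $J_v$. Let $V$ be the set of nonempty words of length at most $R$, and let $\theta\mapsto(\pi_v\theta)_{v\in V}$ be a homeomorphism of $X$ onto $X^V$.

With the $\Sigma_n$ set $\mathcal V$ of Lemma 2.3(a), put $\Delta_v=\{\theta:(\pi_v\theta,\theta)\in\mathcal V\}$. For any $\Sigma_n$ sets $U_v\subset X$, we can choose $\theta^*$ so that the section of $\mathcal V$ at $\pi_v\theta^*$ is $U_v$ for every $v$. Then
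$$\theta^*\in\Delta_v\iff\theta^*\in U_v\qquad(v\in V).\tag{3.5}$$

Apply Lemma 2.3(b) to each pair $\Delta_{v0},\Delta_{v1}$, obtaining disjoint sets $\Delta^*_{v0},\Delta^*_{v1}$. Let $v(\theta)$ be the longest word such that $\theta\in\Delta^*_{v'}$ for all its nonempty prefixes $v'$, and put $I(\theta)=J_{v(\theta)}$. The two inequalities defining $J_v$ are imposed on the $\Sigma_n$ set where $v$ is a prefix of $v(\theta)$. So $I$ has type $n$.

**Step 2: the distribution of the limit.** Let $\mu_\theta$ be the law of the array $(\gamma_\kappa(\cdot,\theta))_\kappa$ in $Z=\mathbb R^{\mathbb N^h}$. For every $\Sigma_k$ set $E\subset Z$ and every $a\in\mathbb R$,
$$\{\theta:\mu_\theta(E)>a\}\text{ is }\Sigma_k.\tag{3.6}$$
For $k=1$ this follows from Fatou's lemma. For $k>1$, write $E$ as an increasing union of $\Pi_{k-1}$ sets $F_i$. The set in (3.6) is the union, over $i$ and rational $a'>a$, of the sets $\{\theta:\mu_\theta(Z\setminus F_i)\le1-a'\}$. These are $\Pi_{k-1}$ by induction.

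Let $T\subset Z$ be the Borel set on which the iterated limit $\Lambda$ exists. By Lemma 2.3(c), $\Lambda$ is $\Sigma_n$-measurable on $T$. Put $\eta=3^{-R}/2$ and $W=\{0,\eta,2\eta,\dots,1\}$. For $g\in W$, choose a $\Sigma_n$ set $E_g\subset Z$ with $T\cap E_g=\{|\Lambda-g|<\eta\}$. Pass to disjoint sets $E_g^*$ by Lemma 2.3(b). Then
$$p_\theta(W')=\mu_\theta\Big(\bigcup_{g\in W'}E^*_g\Big),\qquad W'\subset W,$$
is a measure of total mass at most $1$.

Let $W_v=\{g\in W:\operatorname{dist}(g,J_v)<\eta\}$. The probability that the limit exists and lies in $J_v$ is at most $p_\theta(W_v)$. Moreover, $W_{v0}$ and $W_{v1}$ are disjoint subsets of $W_v$.

**Step 3: choice of $\theta^*$.** For $|v|<R$ and $a\in\{0,1\}$, the set
$$U_{va}=\{\theta:p_\theta(W_v\setminus W_{va})>1/R\}$$
is $\Sigma_n$ by (3.6). Take $\theta^*$ as in (3.5), and put $v=v(\theta^*)$.

If $|v|=R$, the prefixes of $v$ give $R$ disjoint subsets of $W$, each of mass greater than $1/R$, which is impossible. Thus $|v|<R$, and by maximality $\theta^*$ lies in neither $\Delta_{v0}$ nor $\Delta_{v1}$. By (3.5),
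$$p_{\theta^*}(W_v)\le p_{\theta^*}(W_v\setminus W_{v0})+p_{\theta^*}(W_v\setminus W_{v1})\le2/R<\varepsilon.\qquad∎$$

We next turn outer approximations of a convex set into a mapping. Let $\mathbf L=(L_1,L_2,\dots)$ be a finite or infinite sequence of closed convex subsets of $C$ with a common point. For $x\in\mathcal H$ and $\lambda>0$ put
$$\psi(y)=\sup_k\frac{\operatorname{dist}(y,L_k)}k,\qquad S^\lambda x=\operatorname*{argmin}_{y\in C}\{\lambda\psi(y)^2+\|y-x\|^2\},\qquad S=S^1.\tag{3.7}$$
The function $\psi$ is convex and $1$-Lipschitz. The mapping $S:\mathcal H\to C$ is a proximal mapping, so it is firmly nonexpansive, and $\mathrm{Fix}(S)=\bigcap_kL_k$. For $f_1(x,y)=\langle x-Sx,y-x\rangle$, the choice $y=Sx$ shows that $\mathrm{EP}(C,f_1)=\mathrm{Fix}(S)$.

A *proximal call* at $(x,\lambda)\in\mathcal H\times(0,\infty)$ returns $S^\lambda x$ and $\psi(S^\lambda x)$. With $\lambda=1$ and $x\in C$, it determines $f_1(x,\cdot)$.

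**Lemma 3.7.** *Let $\mathbf L$ be infinite, let $\lambda>0$, and suppose $P_Cx\notin\bigcap_kL_k$. There is $N$ such that the proximal call at $(x,\lambda)$ has the same answer for all sequences beginning with $L_1,\dots,L_N$.*

*Proof.* Let $y=S^\lambda x$. If $\psi(y)=0$, then $\psi^2$ has derivative zero at $y$, so $y=P_Cx$, contrary to the hypothesis. Thus $\psi(y)>0$.

Choose $N$ with $\operatorname{diam}(C)/N<\psi(y)$. On a neighborhood of $y$ in $C$, the maximum of the first $N$ terms defining $\psi$ exceeds $\operatorname{diam}(C)/N$. No choice of the later terms can then affect $\psi$ on that neighborhood. So $y$ remains a local, and hence the global, minimizer in (3.7), with the same value of $\psi$. ∎

**Theorem 3.8.** *Let $1\le h<\min\{m,d-1\}$. There are vectors $c_2,\dots,c_m\in\mathcal H$ with the following property. For every randomized tower of height $h$ and every $\varepsilon>0$, there is a mapping $S$ of the form (3.7) such that, with probability at least $1-\varepsilon$, the tower does not weakly solve the problem*
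$$f_1(x,y)=\langle x-Sx,y-x\rangle,\qquad f_j(x,y)=\langle c_j,y-x\rangle\quad(2\le j\le m).$$
*This remains true if the tower may make proximal calls.*

*Proof.* Put $n=h+1$, so that $n\le m$ and $n+1\le d$. Identify $[0,1]^{n+1}$ with an affine copy inside $C$, and extend its coordinates $t_1,\dots,t_{n+1}$ to continuous affine functions on $\mathcal H$. Let $c_2,\dots,c_n$ be the gradients of $t_n,\dots,t_2$, in this order, and let $c_j=0$ for $j>n$. Since these vectors are fixed, we may assume that all calls are proximal calls.

**Step 1: a family of problems.** Take $I$ from Lemma 3.6 and apply Lemma 3.5 $h$ times. We obtain a map $L$ of type $1$ in $[0,1]^n$. Minimizing $t_n,\dots,t_2$ successively over $L(\theta)$ leaves a set on which $t_1$ has range $I(\theta)$.

Write $L$ in the form (3.4) with open sets $A_s$. Given $\zeta\in(0,1)$, choose closed dyadic intervals $D_k\subset[0,1]$ of length $2^{-k}$ containing $\zeta$. Let $L_k(\theta,\zeta)$ be the subset of $[0,1]^n\times D_k$ defined by those inequalities $\ell_s\le0$, $s\le k$, for which $A_s$ contains every sequence sharing its first $k$ digits with $\theta$. Since the $A_s$ are open,
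$$\bigcap_kL_k(\theta,\zeta)=L(\theta)\times\{\zeta\}.$$
For the problem defined by the sequence $(L_k(\theta,\zeta))_k$, we therefore have
$$t_1(K_m)=I(\theta).\tag{3.8}$$

**Step 2: choice of $\zeta$.** As $\theta$, $\zeta$ and $N$ vary, there are only countably many finite sequences $(L_k(\theta,\zeta))_{k\le N}$. Call the corresponding problems *truncated*. Run every procedure of the tower on every truncated problem, and for each point $x$ called, consider $t_{n+1}(P_Cx)$. This gives countably many random variables, each with at most countably many atoms.

Fix $\zeta\in(0,1)$ which is not one of these atoms. After discarding a null set of $w$, every call on every truncated problem satisfies
$$t_{n+1}(P_Cx)\ne\zeta.\tag{3.9}$$

**Step 3: continuity in $\theta$.** Fix a remaining $w$, a procedure and $\theta$. We claim that all calls on the problem given by $(\theta,\zeta)$ satisfy (3.9). Suppose that the first $s\ge0$ calls do. By Lemma 3.7, their answers agree with those for a sufficiently long truncation. The next call is therefore also made on that truncated problem, so it satisfies (3.9). This proves the claim.

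The procedure makes finitely many calls. By Lemma 3.7 again, it receives the same answers for all $\theta'$ sharing sufficiently many initial digits with $\theta$. Hence $\gamma_\kappa(w,\theta)=t_1(\Gamma_\kappa(w,\theta))$ is locally constant in $\theta$.

If the tower solves the problem weakly, then by (3.8) the iterated limit of $\gamma_\kappa(w,\theta)$ exists and lies in $I(\theta)$. By Lemma 3.6, this has probability less than $\varepsilon$ for some $\theta$. ∎

Theorems 3.1, 3.4 and 3.8 together give the main result.

**Corollary 3.9.** *Let $C$ be a bounded closed convex set of dimension $d\in\{2,3,\dots,\infty\}$ in a separable Hilbert space. The least height of a tower that solves (1.2) for all $f_1,\dots,f_m$ satisfying Assumption I is*
$$\min\{m,d-1\}.$$
*The answer is the same for weak and for strong convergence. It is also the same for randomized towers required to succeed on every problem with a fixed positive probability.*

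**Corollary 3.10.** *Let $C=[0,1]^3$, and consider minimizing the second coordinate over a nonempty set $K\subset C$ given in one of the following ways:*

(a) *$K=\mathrm{Fix}(S)$, where $S:\mathbb R^3\to C$ is firmly nonexpansive, and a call returns $Sx$;*

(b) *$K=\operatorname{argmin}\varphi$, where $\varphi$ is convex with $1$-Lipschitz gradient and minimum $0$, and a call returns $\varphi(x)$ and $\nabla\varphi(x)$;*

(c) *$K=\{x\in C:Ax\in Q\}$, where $Ax=(x,0)$ and $Q\subset\mathbb R^4$ is closed and convex, and a call returns $P_QAx$.*

*In each case, for every randomized algorithm and every $\varepsilon>0$, there is an instance on which the algorithm converges to a solution with probability less than $\varepsilon$.*

*Proof.* Use the proof of Theorem 3.8 with $h=1$, $m=2$ and the standard coordinates. This gives (a). For (b), take the Moreau envelope $\varphi(x)=\frac12\psi(Sx)^2+\frac12\|x-Sx\|^2$, whose gradient is $x-Sx$. For (c), take $Q=\{(y,s)\in C\times\mathbb R:s\ge\psi(y)\}$, so that $P_QAx=(Sx,\psi(Sx))$. In each case a proximal call supplies the answer. ∎

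If we add a third level which minimizes $\|x\|^2$, the solution becomes unique. Hence, with three levels in $\mathbb R^3$, no algorithm can guarantee even $\operatorname{dist}(x^k,K_3)\to0$, in contrast with the two-level results of [9, 10].

### 3.4 Weak Convergence without Strong Convergence

Let $\mathcal H$ be infinite-dimensional, let $C$ be its closed unit ball, and fix a unit vector $e$. For a linear operator $A$ on $\mathcal H$ with $\|A\|\le1$, consider the split problem
$$\text{maximize }\langle e,x\rangle\quad\text{subject to }x\in C,\ Ax=0.\tag{3.10}$$
This is (1.2) with $f_1(x,y)=\langle A^*Ax,y-x\rangle$ and $f_2(x,y)=\langle e,x-y\rangle$. In this subsection, a call at $x\in\mathcal H$ returns $Ax$ and $A^*x$.

**Theorem 3.11.** *Consider the operators $A$ with $\|A\|\le1$ for which (3.10) has a unique solution $x^*$.*

(a) *Some deterministic algorithm converges weakly to $x^*$ for every such $A$.*

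(b) *No deterministic algorithm converges strongly to $x^*$ for every such $A$.*

*Proof.* (a) Let $\Phi_k(x)=\frac k2\|Ax\|^2-\langle e,x\rangle$. Starting from $0$, perform $k^2$ projected gradient steps for $\Phi_k$ on $C$ with stepsize $1/k$, and call the result $x^k$. For a convex function with $L$-Lipschitz gradient, $N$ such steps with stepsize $1/L$ leave an error of at most $L\rho^2/(2N)$, where $\rho$ is the initial distance to a minimizer [23, Theorem 3.1]. Hence
$$\tfrac k2\|Ax^k\|^2-\langle e,x^k\rangle\le-\langle e,x^*\rangle+\tfrac1{2k}.$$
So $Ax^k\to0$ and $\liminf_k\langle e,x^k\rangle\ge\langle e,x^*\rangle$. Every weak cluster point solves (3.10), and therefore $x^k\rightharpoonup x^*$.

(b) For $\theta\in\{\frac12,2\}^{\mathbb N}$ and an orthonormal basis $(b_i)$ with $b_1=e$, put
$$A_\theta x=\frac13\sum_{i\ge1}\big(\langle x,b_{i+1}\rangle-\theta_i\langle x,b_i\rangle\big)b_i.$$
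Then $\|A_\theta\|\le1$. If $(1,\theta_1,\theta_1\theta_2,\dots)$ is square summable, the kernel is the line spanned by the vector with these coordinates. Otherwise the kernel is $\{0\}$. In both cases the solution $x^*(\theta)$ is unique. It has norm $1$ if $\theta$ is eventually $\frac12$, and norm $0$ if $\theta$ is eventually $2$. Both kinds of sequence are dense, so $\theta\mapsto\|x^*(\theta)\|$ is nowhere continuous.

Given an algorithm, run its procedures one after another, with a call at $0$ between consecutive ones. This produces one infinite sequence of calls, and we adapt the basis to it. Note that the answer at a point of $\operatorname{span}\{b_1,\dots,b_N\}$ depends only on $\theta_1,\dots,\theta_N$ and $b_1,\dots,b_{N+1}$.

Start with $N_0=0$ and $b_1=e$. Suppose that $b_1,\dots,b_{N_s+1}$ have been chosen so that, for every $\theta$ and every completion of the basis, the first $s$ calls lie in $\operatorname{span}\{b_1,\dots,b_{N_s}\}$. There are then finitely many possible lists of answers, and so finitely many possibilities for the next call. Extend the orthonormal system to $b_1,\dots,b_{N_{s+1}}$, with $N_{s+1}>N_s$, so that its span contains these points and the $(s+1)$st term of a fixed dense sequence in $\mathcal H$. Then choose one further orthonormal vector.

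The resulting system is a basis. For this basis, every answer depends on finitely many terms of $\theta$, so each iterate $x^k(\theta)$ is locally constant in $\theta$. Strong convergence for all $\theta$ would make $\|x^*(\theta)\|$ a pointwise limit of continuous functions, contrary to Lemma 2.3(d). ∎

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[2] B.V. Dinh, D.X. Son, L. Jiao, D.S. Kim, Linesearch algorithms for split equilibrium problems and nonexpansive mappings, Fixed Point Theory Appl. (2016).

[3] K. Rattanaseeha, R. Wangkeeree, R. Wangkeeree, Linesearch algorithms for split generalized equilibrium problems and two families of strict pseudo-contraction mappings, Thai J. Math. 15 (2017) 581–606.

[4] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

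[5] A. Moudafi, P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. (2006) Article ID 95453.

[6] A. Moudafi, Krasnoselski–Mann iteration for hierarchical fixed-point problems, Inverse Probl. 23 (2007) 1635–1640.

[7] H.K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, Taiwanese J. Math. 14 (2010) 463–478.

[8] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010) 1315–1344.

[9] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555–572.

[10] M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007) 227–237.

[11] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, Adv. Neural Inf. Process. Syst. 37 (2024).

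[12] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[13] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[14] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011) 81–124.

[15] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra – on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[16] M.J. Colbrook, A.C. Hansen, The foundations of spectral computations via the solvability complexity index hierarchy, J. Eur. Math. Soc. 25 (2023) 4639–4718.

[17] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (4) (2015).

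[18] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[19] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[20] V. Brattka, G. Gherardi, R. Hölzl, Probabilistic computability and choice, Inform. and Comput. 242 (2015) 249–286.

[21] M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, J. Optim. Theory Appl. 90 (1996) 31–43.

[22] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[23] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.
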